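# Sequential Dual Ascent for Structured Output SVMs in O(1/ε) Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** SDA-WSS2, the core of Franc's FASOLE solver, trains a structured output SVM by changing two dual variables at a time. Its published guarantee is $O(1/\varepsilon^2)$ updates. We prove that the unchanged algorithm stops after $O(1/\varepsilon)$ updates and oracle calls, whatever the number of labels and the dimension. For $m$ examples the bound is $O(3^m\kappa)$, where $\kappa=R^2/(\lambda\varepsilon)$ and $R$ bounds the diameter of the features. We also construct problems that need $2^{\Omega(m)}\kappa$ updates. Hence an exponential factor is necessary, and the published bound, which is free of $m$, does not hold as stated. Finally, rounding up long steps and halving the tolerance in stages reduces the number of updates to $32\kappa+4m\log_2\kappa+9m$. Up to the logarithm, no two-variable method produces the same certificate with fewer updates.

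## 1 Introduction

The dual of the Structured Output Support Vector Machine (SO-SVM) has a variable for each pair of an example and a label. The label set is usually exponentially large, so a useful convergence bound cannot depend on its size. The Cutting Plane Algorithm (CPA) [15] and the Block-Coordinate Frank-Wolfe algorithm (BCFW) [10] have such bounds, of order $1/\varepsilon$.

Franc [4] introduced a sequential dual ascent method with second order working set selection (SDA-WSS2). Each update moves weight to the label returned by the classification oracle, taking it from the label that gives the largest improvement. The resulting solver was faster than CPA and BCFW in most of his experiments. However, Theorem 1 of [4] only states termination after

$$\frac{8LD^2}{\lambda\varepsilon^2} \tag{1}$$

updates, where $L$ bounds the loss, $D$ bounds the feature norms and $\lambda$ is the regularization constant. The tightness of (1) was left open.

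The difficulty is that a two-variable step is clipped when its source label runs out of weight. A clipped step may gain very little even when the duality gap is large. Such steps also obstruct the analysis of pairwise Frank-Wolfe methods [9,13].

In this paper we show that the worst-case number of updates of SDA-WSS2 is $2^{\Theta(m)}R^2/(\lambda\varepsilon)$ for small $\varepsilon$. We then give a variant that needs $O(R^2/(\lambda\varepsilon))$ updates plus a term nearly linear in $m$. None of our upper bounds depends on $L$.

Section 2 fixes the notation. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. All proofs are in the supplementary material after the references.

## 2 Formulation of the Problem

We are given examples $(x_i,y_i)$, $i=1,\dots,m$, a finite label set $\mathcal Y$, features with $\|\psi(x_i,y)\|\le D$, and losses $\Delta_i(y)\in[0,L]$ with $\Delta_i(y_i)=0$. Put $\psi_i(y)=\psi(x_i,y)-\psi(x_i,y_i)$. The SO-SVM minimizes

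$$P(w)=\frac\lambda2\|w\|^2+\frac1m\sum_i\max_y\big(\Delta_i(y)+\langle w,\psi_i(y)\rangle\big).$$

Let $R$ be an upper bound on all distances $\|\psi_i(y)-\psi_i(y')\|$, for instance $R=2D$. Define

$$\kappa=\frac{R^2}{\lambda\varepsilon},\qquad c=\frac{R^2}{\lambda m},\qquad a_i(y)=\frac{\psi_i(y)}{\sqrt{\lambda m}}.$$

Then $\|a_i(y)-a_i(y')\|^2\le c$ and $\kappa\varepsilon=mc$. Enlarging $R$ if necessary, we assume $\kappa\ge1$.

We multiply the dual variables and the dual objective of [4] by $m$. Each example then carries a probability vector $\beta_i$ of *weights*, and the dual maximizes

$$F(\beta)=\sum_{i,y}\beta_i(y)\Delta_i(y)-\frac12\|z\|^2,\qquad z=\sum_{i,y}\beta_i(y)a_i(y).$$

We call $z$ the *state*. The corresponding primal vector is $w=-z/\sqrt{\lambda m}$. The *scores*, their *deficits*, and the *gap* of example $i$ are

$$s_i(y)=\Delta_i(y)-\langle a_i(y),z\rangle,\qquad g_i(y)=\max_u s_i(u)-s_i(y),\qquad G_i=\sum_y\beta_i(y)g_i(y).$$

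The scores are the partial derivatives of $F$. The duality gap $P(w)-F(\beta)/m$ equals $\frac1m\sum_iG_i$. In particular, the maximum $F^*$ satisfies $F^*-F(\beta)\le\sum_iG_i$. We call $(F^*-F(\beta))/m$ the *dual error*.

## 3 Convergence of SDA-WSS2

### 3.1 The Algorithm

Moving weight $\theta=\tau\beta_i(v)$, $\tau\in[0,1]$, from a *source* $v$ to a *target* $u$ of maximal score increases $F$ by

$$\theta g_i(v)-\frac{\theta^2}{2}\|a_i(u)-a_i(v)\|^2. \tag{2}$$

The *gain* of $v$ is the maximum of (2) over $\tau$. This is the exact improvement by which [4] defines its selection rule. (The first branch of formula (9) in [4] omits a square and a factor $1/2$.)

**Algorithm 1. SDA-WSS2 (Algorithm 2 of [4])**

```
Put weight 1 on y_i for every i.
repeat
    for i = 1, ..., m:                          (one pass)
        call the oracle for a label u of maximal score
        if G_i > ε:
            choose v of maximal gain in the support of β_i
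            choose τ in [0,1] maximizing (2)
            move weight τ·β_i(v) from v to u    (one update)
until a pass makes no update
```

On termination every $G_i$ is at most $\varepsilon$, which certifies that $w$ is $\varepsilon$-optimal. By (2), an update with gain $\delta$ satisfies

$$\|z^{\rm new}-z\|^2\le2\delta,\qquad\text{and}\qquad \delta\le c\theta^2/2\ \text{ if }\tau<1. \tag{3}$$

### 3.2 An O(1/ε) Bound

**Theorem 1.** *For any $\varepsilon>0$, $\lambda>0$ and any way of breaking ties, Algorithm 1 terminates after at most*

$$C\,3^m\,\frac{R^2}{\lambda\varepsilon}$$

*oracle calls, and hence at most that many updates. Here $C$ is an absolute constant.*

The proof starts from the inequality $G_i\le k\delta+\sqrt{2c\delta}$ for an example with $k$ labels in its support. Since $k\le t$ in pass $t$, this gives the rate $(\log^2t)/t$. To remove the logarithms, we compare the current iterate with a later iterate as well as with the optimum.

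### 3.3 Dependence on the Number of Examples

**Theorem 2.** *There are absolute constants $c_0>0$ and $m_0$ such that the following holds. All the problems below satisfy $L\le2\varepsilon$ and $4D^2/(\lambda\varepsilon)\le\kappa$, and their oracle breaks ties by a fixed order of the labels.*

*(a) For all $m\ge m_0$ and $\kappa\ge2^m$, there is a problem with $m$ examples on which Algorithm 1 makes at least $2^{c_0m}\kappa$ updates.*

*(b) For every $\nu>0$, there are problems with arbitrarily large $\kappa$ and $m=O_\nu(\log\kappa)$ on which it makes at least $\kappa^{2-\nu}$ updates.*

On these problems (1) is at most $4\kappa$. So (1) remains false after multiplication by any polynomial in $m$. Part (b) excludes every bound of the form $\mathrm{poly}(m)\,\kappa^{2-\nu}$.

In the construction, the steps of one example move almost all the weight of their source and leave a small remainder. The remainders together keep the gap above $\varepsilon$, but no single one is worth removing.

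### 3.4 SDA-WSS2 with Rounded Steps

This suggests forbidding small remainders.

**Algorithm 2. Rounded SDA-WSS2**

```
Put weight 1 on y_i for every i.
for j = ⌈log₂ κ⌉, ..., 1, 0:                    (one stage)
    run the repeat loop of Algorithm 1 with tolerance η = 2^j·ε,
    replacing τ by 1 whenever τ > 2/3
```

The selection rule and the cost of an update are unchanged.

**Theorem 3.** *Let $T=32\kappa+4m\log_2\kappa+9m$.*

*(a) Algorithm 2 terminates after at most $T$ updates, with $G_i\le\varepsilon$ for all $i$.*

*(b) Suppose that, after the first pass, each stage instead makes $\lceil3m\max\{1,4c/\eta\}\rceil$ visits to independent, uniformly random examples. Then there are at most $T$ oracle calls, and the expected final dual error is at most $2\varepsilon$.*

*(c) For all $m$ and $\kappa\ge1$, there is a problem on which every method that starts from the true labels and changes two dual variables per update needs $\max\{m,\kappa/4\}$ updates to reach $\max_iG_i\le\varepsilon$.*

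Part (a) is thus optimal up to a constant factor when $\kappa\ge m\log_2 m$. Part (c) also shows that the order $1/\varepsilon$ in Theorem 1 is exact for every fixed $m$. Like (1), part (a) counts updates. The number of oracle calls in part (a) can be larger by a factor of order $m$.

## 4 Relation to Existing Methods

**CPA and BCFW [15,10].** BCFW has an $O(1/\varepsilon)$ guarantee in expectation, and its cyclic version was analyzed in [1]. Both methods may change all the weights of an example in one step. Our results give the same order in $\varepsilon$ with two-variable steps. Theorems 1 and 3(a) are deterministic and bound the gap of every example at the final iterate. Bounding the drift of $z$ within a pass, as in Lemma 2, is a standard device for cyclic methods [1]. Theorem 3(c) adapts the usual sparsity lower bound [8].

**Pairwise Frank-Wolfe methods [9,13].** These take the source of lowest score. The rate in [9] loses a factorial of the number of vertices because of clipped steps. Tsuji, Tanaka and Pokutta [16] obtain a dimension-free $O(1/\varepsilon)$ rate for one block by blending in full Frank-Wolfe steps. Palmieri et al. [14] instead modify the method by capping the number of consecutive swaps. Osokin et al. [13] identify SDA-WSS2 as a block pairwise method. For their own block pairwise method they prove geometric decrease only when no block would take a drop step. We know of no earlier $O(1/\varepsilon)$ bound independent of $|\mathcal Y|$ for pure pairwise steps with exact line search, even for $m=1$.

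**Decomposition methods for two-class SVMs.** Second order and maximum-gain selection were developed in [3,7] and in earlier work of Franc (see [4]). List and Simon [11,12] prove $O(1/\varepsilon)$ rates for decomposition methods. Their bounds depend on the number of variables, which here is $m|\mathcal Y|$.

**Step size control.** Keeping positive weights away from zero by restricting the step size is an idea of Garber and Meshi [6], who use dyadic steps; see also [5]. Halving a gap threshold is familiar from lazy conditional gradients [2]. Algorithm 2 uses both ideas, with a rounding rule in place of a grid.

## 5 Conclusions

SDA-WSS2 has worst-case complexity $\Theta(1/\varepsilon)$ for every fixed number of examples. The constant is exponential in that number because exact line search can leave many small weights. Rounding the steps and halving the tolerance removes the exponential factor. We have not optimized the constants in Theorems 1 and 2, and we have not analyzed the additional heuristics of FASOLE.

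## Supplementary Material

### A. Proof of Theorem 1

Let $F_t$ be the objective after $t$ passes. Let $\delta_{i,t}$ be the gain of example $i$ in pass $t$, taken to be zero if the example is skipped. Put

$$\gamma_t=\sum_i\delta_{i,t}=F_t-F_{t-1},\qquad Q=2cm^3=2m^2\kappa\varepsilon.$$

If the algorithm stops, we extend the run by passes without updates.

**Lemma 1.** *Just before an update of example $i$ with gain $\delta$, every subset $\mathcal S$ of its support satisfies*

$$\sum_{v\in\mathcal S}\beta_i(v)g_i(v)\le|\mathcal S|\,\delta+\sqrt{2c\delta}.$$

*Proof.* Since the gain is maximal, $\theta g_i(v)\le\delta+c\theta^2/2$ for all $v$ and all $0\le\theta\le\beta_i(v)$. Put $\theta_0=\sqrt{2\delta/c}>0$. If $\beta_i(v)\ge\theta_0$, the choice $\theta=\theta_0$ gives $g_i(v)\le\sqrt{2c\delta}$. Otherwise $\theta=\beta_i(v)$ gives $\beta_i(v)g_i(v)\le\delta+\beta_i(v)\sqrt{2c\delta}$. Sum over $\mathcal S$. ∎

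**Lemma 2.** *Let $\beta$ be the iterate before pass $t$, let $\beta'$ be feasible, and let $N_i=|\{y:\beta_i'(y)<\beta_i(y)\}|$. Then*

$$F(\beta')-F_{t-1}\le m\varepsilon+\sum_iN_i\delta_{i,t}+\sqrt{Q\gamma_t}. \tag{4}$$

*Moreover, $F^*-F_1\le m\varepsilon+m^2c$.*

*Proof.* By concavity, the left side of (4) is at most $\sum_i\sum_y(\beta_i'(y)-\beta_i(y))s_i(y)$, with the scores taken at the start of the pass.

In the $i$-th term, replace these by the scores at the visit to $i$. The vector $\sum_y(\beta'_i(y)-\beta_i(y))a_i(y)$ has norm at most $\sqrt c$. By (3), the replacement therefore costs at most $\sum_{j<i}\sqrt{2c\delta_{j,t}}$. The new term is

$$\sum_y(\beta_i(y)-\beta'_i(y))g_i(y)\le\sum_{y:\,\beta'_i(y)<\beta_i(y)}\beta_i(y)g_i(y).$$

This is at most $\varepsilon$ if $i$ is skipped. Otherwise it is at most $N_i\delta_{i,t}+\sqrt{2c\delta_{i,t}}$, by Lemma 1. Since $\sum_{j\le i}\sqrt{2c\delta_{j,t}}\le\sqrt{2cm\gamma_t}$, summing over $i$ gives (4).

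Every update moves $z$ by at most $\sqrt c$, so the replacement also costs at most $(i-1)c$. In the first pass an updated example has a single label of weight one, and $\theta=1$ gives $G_i\le\delta_{i,1}+c/2$. Hence $F^*-F_0\le m\varepsilon+\gamma_1+m^2c$. ∎

Define

$$H_t=F^*-F_t-m\varepsilon,\qquad U_t=tH_t,\qquad V_t=\sqrt{\max\{U_t,0\}},$$

$$\sigma_t=U_{t-1}-U_t=t\gamma_t-H_{t-1}.$$

Let $n_{i,t}$ be the number of passes before pass $t$ in which the support of example $i$ did not grow in size.

**Lemma 3.** *We have $V_1\le\sqrt Q$, and for $t\ge2$,*

$$\sum_in_{i,t}\delta_{i,t}\le\sigma_t+\sqrt{Q\gamma_t}, \tag{5}$$

$$\sigma_t\ge-\frac{\sqrt Q\,V_{t-1}}{t-1},\qquad V_t\le V_{t-1}+\frac{\sqrt Q}{2(t-1)}. \tag{6}$$

*Proof.* The bound on $V_1$ follows from Lemma 2. Before pass $t$, example $i$ has at most $t-n_{i,t}$ labels in its support. So (4) with an optimal $\beta'$ gives (5).

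If $\sigma_t\ge0$, then (6) is clear. Otherwise $0\le\gamma_t<H_{t-1}/t\le V_{t-1}^2/(t-1)^2$, and (5) gives the first inequality in (6). The second follows from $U_t\le V_{t-1}^2+\sqrt Q\,V_{t-1}/(t-1)$. ∎

Summing (6) shows that the dual error after $t$ passes is at most $\varepsilon+mR^2(3+\ln t)^2/(2\lambda t)$. The next lemma removes the logarithm.

**Lemma 4.** *There is an integer $t_0$ with $Q/\varepsilon\le t_0=O(m^{26}\kappa)$ and $H_{t_0}\le\varepsilon$.*

*Proof.* Let $\rho=\rho_0/m^2$, where $\rho_0$ is a sufficiently small absolute constant, and let $\Lambda=Q\rho^{-12}$. In Steps 1–4, the constants in $O(\cdot)$ are absolute and independent of $\rho_0$. We claim that

$$U_t\le\Lambda\quad\text{for all }t\le\rho^3\Lambda/\varepsilon. \tag{7}$$

Suppose not, and let $K\le\rho^3\Lambda/\varepsilon$ be the first index with $U_K>\Lambda$. Lemma 3 gives $V_K\le K\sqrt Q$, so $K>\rho^{-6}$. Let $I=\{t:K/2<t\le K\}$.

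*Step 1: the gains are nearly determined on $I$.* By (6), $\sigma_t\ge-3\rho^6\Lambda/K$ on $I$. Also $\sum_{t\in I}\sigma_t=U_{\lfloor K/2\rfloor}-U_K<0$. Therefore

$$\sum_{t\in I}|\sigma_t|\le6\rho^6\Lambda,\qquad (1-3\rho^6)\Lambda\le U_{t-1}\le\Lambda\quad(t\in I).$$

Call $t\in I$ *regular* if $\sigma_t\le\rho^3\Lambda/K$. At most $6\rho^3K$ passes of $I$ are not regular. From $\gamma_t=U_{t-1}/(t(t-1))+\sigma_t/t$ we obtain

$$\gamma_t\ge(1-6\rho^6)\frac{\Lambda}{t^2}\quad(t\in I),\qquad \gamma_t\le(1+O(\rho^3))\frac{\Lambda}{t^2}\quad(t\text{ regular}). \tag{8}$$

*Step 2: one example often uses heavy sources.* Put $\ell=\lceil\rho K\rceil$. At least half of the first $\ell$ passes of $I$ are regular. So some fixed example $i$ satisfies

$$\delta_{i,t}\ge\frac{\gamma_t}{m}\ge\frac{\Lambda}{2mK^2}$$

in at least $\ell/(2m)$ of these regular passes. Call those passes *marked*.

Let $n$ be the number of passes, up to and including the last marked one, in which the support of $i$ does not grow. Applying (5) and (8) at the last marked pass gives $n=O(m\rho^3K)$.

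If the support of $i$ grows in a marked pass, then $\tau<1$. By (3), the source then has weight at least $\mu=\sqrt{\Lambda/(cm)}/K$. Note that $1/\mu\le\rho^6K$.

*Step 3: few labels lose weight.* Let $t$ be the first marked pass. The window $t,\dots,t+\ell-1$ lies in $I$ and contains all marked passes. Apply Lemma 2 to pass $t$, with $\beta'$ the iterate at the end of the window.

A label counted by $N_j$ has positive weight before pass $t$ and is a source in some pass of the window. Assign to it the first such pass. For each $j$ this assignment is injective, so $N_j\le\ell$.

For $j=i$, consider the marked passes in which the support grows. There are at least $\ell/(2m)-n$ of them. A label assigned to one of them is of one of two kinds.

- It had weight at least $\mu$ before pass $t$. There are at most $1/\mu$ such labels.
- It was the target in an earlier pass of the window. It was already in the support then, so the support did not grow in that pass. There are at most $n$ such labels.

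Hence

$$N_i\le\ell-\frac{\ell}{2m}+2n+\frac1\mu\le\ell-\frac{\ell}{2m}+O(m\rho^2\ell)\le\ell\Big(1-\frac1{4m}\Big).$$

*Step 4: contradiction.* Since $\delta_{i,t}\ge\gamma_t/m$, inequality (4) yields

$$\sum_{t'=t}^{t+\ell-1}\gamma_{t'}\le m\varepsilon+\ell\gamma_t\Big(1-\frac1{4m^2}\Big)+\sqrt{Q\gamma_t}.$$

Divide by $\ell\Lambda/t^2$, which is at least $\rho\Lambda/K$. By (8), the left side becomes at least $1-O(\rho)$. The three terms on the right become at most $m\rho^2\le\rho$, $1-\frac1{4m^2}+O(\rho^3)$ and $O(\rho^5)$. Thus $\frac1{4m^2}\le O(\rho)$, which is false for small $\rho_0$. This proves (7).

Now put $t_1=\lfloor\rho^3\Lambda/\varepsilon\rfloor\ge1$ and $t_0=\lceil4\Lambda/\varepsilon\rceil$. By (6) and (7),

$$V_{t_0}\le\sqrt\Lambda+\frac{\sqrt Q}2\Big(1+\ln\frac{t_0}{t_1}\Big)=\sqrt\Lambda\,\big(1+O(\rho^6\ln(1/\rho))\big)\le2\sqrt\Lambda.$$

So $H_{t_0}\le4\Lambda/t_0\le\varepsilon$. ∎

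*Proof of Theorem 1.* Suppose that pass $t$ contains an update with gain $\delta$. Lemma 1 gives $\varepsilon<t\delta+\sqrt{2c\delta}$. Considering the cases $\delta\ge\varepsilon/t$ and $\delta<\varepsilon/t$, we get

$$\gamma_t\ge\delta\ge\frac\varepsilon t-\sqrt{2c\varepsilon}\;t^{-3/2}.$$

If all passes up to $p>t_0$ contain updates, then Lemma 4 and $t_0\ge2c/\varepsilon$ give

$$(m+1)\varepsilon\ge F^*-F_{t_0}\ge\sum_{t=t_0+1}^p\gamma_t\ge\varepsilon\ln\frac{p+1}{t_0+1}-2\varepsilon.$$

So there are at most $e^{m+3}(t_0+1)$ passes, each with $m$ oracle calls. The total is $O(m^{27}e^m\kappa)=O(3^m\kappa)$. ∎

### B. Proof of Theorem 2

Fix $\zeta\in(0,1/8]$ and integers $J\ge1$ and $n$ with

$$n\ge\max\Big\{\frac{10^7}{\zeta},\ 2\Big(\frac{2}{(1-\zeta)^4}\Big)^J\Big\}. \tag{9}$$

Put $\varepsilon=\zeta n/2$ and $\omega=1-\zeta/n$. The first example is the *worker* and the others are *controllers*. The run will consist of rounds $r=1-n,\dots,2nJ$. In round $r$, one controller update takes the state from $z_{r-1}$ to $\bar z_r$, and worker updates then take it to $z_r$.

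**The worker.** Its losses are zero. Its labels form a tree whose root is the true label. Every other node $u$ has a unit vector $e_u$ and an edge length $l_u$. The vectors $e_u$ are orthonormal, and

$$a(u)=a(\text{parent of }u)+l_ue_u.$$

The oracle breaks ties in favor of the smallest depth. The root has three branches.

- A leaf $b$ with edge length $4n$.
- A path $\varphi_1,\dots,\varphi_{2nJ}$ with edge lengths $2$. We write $h_r=e_{\varphi_r}$ and $h_0=0$, and let $\varphi_0$ be the root.
- A tree with layers $r=1,\dots,2nJ$. Layer $r$ has $B_r=2^{\lfloor(r-1)/(2n)\rfloor}$ nodes, divided equally among the parents in the previous layer. Its edge lengths are $\sqrt{B_r}/M_r$, where $M_r=\omega^r/4$. We write $E_r=B_r^{-1/2}\sum_{u\in\text{layer }r}e_u$.

**The states.** For $r\ge1$ let

$$p_r(q)=\max\{0,\min\{q,\ q-r+1+2n,\ r-1-q\}\},\qquad \xi_r(q)=p_r(q)-\omega p_r(q-1).$$

Take further orthonormal vectors $f_{-n},\dots,f_{2nJ}$, orthogonal to all $e_u$. For $r\le0$ put

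$$z_r=20(f_r-f_{-n}),\qquad \bar z_r=z_r-e_b.$$

For $r\ge1$ put

$$z_r=20(f_r-f_{-n})+\tfrac12\mathbf 1_{r\le2n}\,e_b-\tfrac13h_{r-1}+\sum_{q\ge1}\xi_r(q)E_q,\qquad \bar z_r=z_r-h_r-E_r.$$

The initial state $z_{-n}=0$ counts as the only state of round $-n$. For $-n<r\le0$, the states of round $r$ are $\bar z_r$ and $z_r$. For $r\ge1$, they are $z_r$ and the vectors

$$z_r-h_r-B_r^{-1/2}\sum_{u\in\mathcal U}e_u,\qquad \mathcal U\subseteq\text{layer }r. \tag{10}$$

**Lemma 5.** *Suppose that the earlier rounds went as described and the state is $\bar z_r$. If no other example changes the state, then the worker updates at every visit and moves through states of round $r$ until it reaches $z_r$. This takes one update if $r\le0$, and $B_r+1$ updates otherwise.*

*Proof.* For $r\le0$, the leaf $b$ has score $4n$ and all other scores are zero. The root has weight at least $3/4$, so the gap exceeds $\varepsilon$. The update moves weight $1/(4n)$ from the root to $b$ and produces $z_r$. After round $0$, the leaf has weight $1/4$ and the root has $3/4$.

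For $r\ge2$ we maintain by induction the following weights at the start of round $r$:

- $1/4$ on $b$ and $1/2$ on $\varphi_{r-1}$;
- $M_{r-1}/B_{r-1}$ on each node of layer $r-1$;
- $(M_q-M_{q+1})/B_q=\zeta M_q/(nB_q)$ on each node of layer $q$, for $1\le q<r-1$;
- the rest on the root.

Now let $r\ge1$ and consider a state (10). Summing $-l_u\langle e_u,z\rangle$ along the path from the root gives these scores.

| Nodes | Score |
|---|---|
| $\mathcal U$ and its descendants | $1/M_r>4$ |
| $\varphi_q$ with $q\ge r$ | $8/3$ (or $2$ if $r=1$) |
| $\varphi_{r-1}$ | $2/3$ (or $0$ if $r=1$) |
| layer $q<r$ | $-p_r(q)/M_q$ |
| $b$ | $-2n\,\mathbf 1_{r\le2n}$ |
| all others | $0$ |

*The gap exceeds $\varepsilon$.* For $r\le2n$, the leaf $b$ contributes at least $n/2$. For $r>2n$, the layers contribute at least $\frac\zeta n\sum_qp_r(q)=\zeta n$.

*Sources of negative score have gain below $1/(2B_r)$.* Note that $\omega^{-2n}\le4/3$. The score of $b$ is negative only if $r\le2n$. Then $B_r=1$, and the gain of $b$ is at most $(2n+16/3)^2/(32n^2)<1/2$. A node of negative score in layer $q$ has $r-2n\le q<r-1$, so $B_q\ge B_r/2$. Its gain is at most its weight times its deficit, and hence at most

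$$\frac{\zeta M_q}{nB_q}\Big(\frac1{M_r}+\frac n{M_q}\Big)\le\frac{2\zeta}{B_r}\Big(1+\frac4{3n}\Big)<\frac1{2B_r}.$$

*The update when $\mathcal U\ne\emptyset$.* The target is some $u\in\mathcal U$. Its parent has score zero, optimal step $M_r/B_r$ and gain $1/(2B_r)$. The parent has enough weight to make this step for each of its children. Every other source of nonnegative score has no larger deficit and is farther from $u$. So the parent is chosen, and the update removes $u$ from $\mathcal U$.

*The update when $\mathcal U=\emptyset$.* The target is $\varphi_r$. Its parent has weight at least $1/2$, optimal step $1/2$ and gain $1/2$. Every other source of nonnegative score has deficit at most $8/3$ and squared distance at least $8$, hence gain at most $4/9$. So the parent is chosen and the state becomes $z_r$.

The resulting weights are those required for round $r+1$. ∎

**The controllers.** For $-n<q\le2nJ$ put

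$$d_q=\bar z_q-z_{q-1},\qquad \pi_q(z)=\langle d_q,z-z_{q-1}\rangle.$$

**Lemma 6.** *We have $800\le\|d_q\|^2\le832$ and $0\le\pi_q(0)\le432$. Every state $z\ne z_{q-1}$ of any round satisfies $1/3\le\pi_q(z)\le832$, except possibly $z=\bar z_{q-1}$ with $q\le1$.*

*Proof.* For $r\ge2$, the sequence $p_r-p_{r-1}$ has one of two forms. It is the indicator of an interval of length at most $n$, or it equals $-1$ on $n$ consecutive points, $+1$ on the next $n$, and zero elsewhere. Since $\xi_r(q)=p_r(q)-p_r(q-1)+\frac\zeta np_r(q-1)$, we get $\|\xi_r-\xi_{r-1}\|_1\le4+2\zeta$ and $|\xi_r(q)|\le2$. Also $\xi_1=0$.

Thus $d_q-20(f_q-f_{q-1})$ is a combination of the orthonormal vectors $e_b,h_r,E_r$ with coefficients of total absolute value at most $8$. Every state has coordinates in $[-2,2]$ along these vectors. For a state $z$ of round $r$, it follows that

$$\big|\pi_q(z)-400\,(1+\mathbf 1_{r=q}-\mathbf 1_{r=q-1})\big|\le32.$$

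This settles the case $r\ne q-1$ and gives $\|d_q\|^2=\pi_q(\bar z_q)\le832$. It also bounds $\pi_q(0)$, except for $q=1-n$, where $\pi_q(0)=0$. The $f$-coordinates alone give $\|d_q\|^2\ge800$.

Finally, let $r=q-1\ge1$. Then $\langle d_q,h_r\rangle=-1/3$ and $\langle d_q,E_r\rangle=-\omega p_q(r-1)\in[-1,0]$. At the state (10) we therefore have

$$\pi_q(z)=\tfrac13+\omega p_q(r-1)\,|\mathcal U|/B_r\in[1/3,4/3].\qquad∎$$

Let $\iota=1/5000$ and $S=\varepsilon/(1-\iota)$. For each round $q$, create a label $q$ with

$$a(q)=\frac{S\,d_q}{\|d_q\|^2},\qquad \Delta(q)=S\Big(1-\frac{\pi_q(0)}{\|d_q\|^2}\Big)\in(0,S].$$

Its score at $z$ is $S(1-\pi_q(z)/\|d_q\|^2)$. This equals $S$ at $z_{q-1}$. At the other states covered by Lemma 6, it lies in $[-0.04S,(1-2\iota)S]$.

Divide these labels into consecutive groups of size $\lfloor\iota\varepsilon/832\rfloor$, the last possibly smaller. Each group, together with a true label, forms one controller. In a pass, the worker comes first and the controllers follow in decreasing order of their labels.

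**Lemma 7.** *Until round $2nJ$ ends, a controller updates exactly when it is visited at $z_{q-1}$ for one of its labels $q$. The update moves weight $\|d_q\|^2/S$ from its true label to $q$ and produces $\bar z_q$.*

*Proof.* We use induction along the run, together with Lemma 5. By the choice of the group size, every controller has weight less than $\iota$ outside its true label.

The owner of $q$ is never visited at the exceptional state $\bar z_{q-1}$ of Lemma 6. Indeed, that state is produced by the same controller or by one later in the pass, and the worker then changes it at the start of the next pass.

So if the state is not $z_{q-1}$ for any label $q$ of the visited controller, its gap is at most $(1-2\iota)S+0.04\,\iota S\le\varepsilon$. The controller is skipped.

At $z_{q-1}$, the label $q$ is the unique maximizer for its owner, and the gap exceeds $(1-\iota)S=\varepsilon$. The true label has optimal step $\|d_q\|^2/S$, which adds $d_q$ to the state and gains $\|d_q\|^2/2\ge400$. Any other source is a label $q'<q$, with deficit at most $1.04S$. The vectors $a(q)$ and $a(q')$ differ by at least $20S/832$ along each of $f_q$, $f_{q-1}$ and $f_{q'-1}$. So the gain of $q'$ is at most $(1.04\cdot832)^2/2400<400$, and the true label is chosen. ∎

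*Proof of Theorem 2.* By Lemmas 5 and 7, every pass contains an update until all rounds are complete. The number of updates is at least $\sum_rB_r\ge n2^J$. At each update, the maximizer of the score is unique or all maximizers are previously unused labels. So the preference of [4] for previously used labels does not affect the run.

By (9), the construction uses at most $10^8J/\zeta$ examples. It can be padded to any larger $m$ with examples whose features and losses vanish.

All vectors $a(\cdot)$ have norm at most $4n$. For the layered branch this follows from

$$\sum_r\frac{B_r}{M_r^2}\le32n\,2^J(1-\zeta)^{-4J}\le16n^2,$$

and for the other labels it is immediate.

To obtain an SO-SVM, let $\mathcal Y$ be the disjoint union of the label sets. For each example, give the labels of the other examples zero features and zero loss. These labels do not change any gap and are never targets, because the maximal score is positive at every update. Set $\psi(x_i,y)=\sqrt{\lambda m}\,a_i(y)$. Then

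$$L\le S\le2\varepsilon,\qquad \frac{4D^2}{\lambda\varepsilon}=\frac{128\,mn}{\zeta}.$$

For (a), take $\zeta=1/8$, $J=\lfloor m/(8\cdot10^8)\rfloor$ and $n=\lfloor\kappa/(1024m)\rfloor$. For large $m$ and $\kappa\ge2^m$, condition (9) holds and $n2^J\ge2^{c_0m}\kappa$.

For (b), fix $\zeta$ and let $J\to\infty$. Take the least $n$ satisfying (9), $m=\lceil10^8J/\zeta\rceil$ and $\kappa=128mn/\zeta$. Then $m=O_\zeta(\log\kappa)$ and

$$\frac{\log(n2^J)}{\log\kappa}\longrightarrow1+\frac1{1-4\log_2(1-\zeta)}.$$

The limit exceeds $2-\nu$ for small $\zeta$. ∎

### C. Proof of Theorem 3

For a stage with tolerance $\eta$, put $\mu=\min\{1,\eta/(4c)\}$.

**Lemma 8.** *For any order of visits, all positive weights are at least $\mu$ throughout the stage, and every update of an example $i$ increases $F$ by at least $\mu G_i/2$.*

*Proof.* The weight condition holds initially, and it survives a change of stage because $\mu$ does not increase. Suppose that it holds before an update.

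Some $v$ in the support has $g_i(v)\ge G_i>\eta$. Taking $\theta=\mu$ in (2) shows that the selected source has gain

$$\delta\ge\mu G_i-c\mu^2/2\ge\tfrac78\mu G_i.$$

Let $\tau$ and $\theta$ describe its optimal step before rounding.

If $\tau\le2/3$, then (3) gives $\theta^2\ge2\delta/c\ge7\mu^2$. The target receives $\theta\ge2\mu$, the source keeps at least $\theta/2\ge\mu$, and $F$ increases by $\delta$.

If $\tau>2/3$, the whole weight of the source is moved, so the weight condition is preserved. The increase of $F$ is $\delta\,(1-(1/\tau-1)^2)\ge\frac34\delta\ge\mu G_i/2$. ∎

*Proof of Theorem 3.* (a) The first tolerance satisfies $\eta\ge mc$. In the first pass every update has a source of deficit $G_i>c$, so $\tau=1$ and rounding has no effect. The last claim of Lemma 2, with $\eta$ in place of $\varepsilon$, gives $F^*-F\le2m\eta$ after this pass. The same bound holds at the start of every later stage, because all gaps are then at most $2\eta$.

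By Lemma 8, apart from the first pass, a stage has at most

$$\frac{4m}{\mu}\le4m+\frac{16mc}{\eta}$$

updates. There are at most $\log_2\kappa+2$ stages, and $\sum_j16mc/(2^j\varepsilon)\le32\kappa$. Adding $m$ for the first pass gives $T$.

(b) A stage has $\lceil3m/\mu\rceil\le4m/\mu$ visits, so there are at most $T$ oracle calls. Let $h=F^*-F$. By Lemma 8, a random visit increases $F$ in conditional expectation by at least

$$\frac{\mu}{2m}\sum_i(G_i-\eta)\ge\frac{\mu}{2m}(h-m\eta).$$

So if $\mathbb Eh\le4m\eta$ at the start of a stage, then $\mathbb Eh\le m\eta+3m\eta\,e^{-3/2}\le2m\eta$ at its end. Induction over the stages gives $\mathbb Eh\le2m\varepsilon$.

(c) Give each example more than $\kappa$ false labels, with loss $c+2\varepsilon$ and mutually orthogonal vectors $a_i(y)$ of squared norm $c/2$. Use orthogonal subspaces for different examples.

Suppose that example $i$ has received $k$ updates and has $G_i\le\varepsilon$. Its initial gap exceeds $\varepsilon$, so $k\ge1$. If $k\le\kappa$, some false label has zero weight, so $g_i(y)\ge\frac c2\beta_i(y)$ for all $y$. The support has at most $k+1$ labels, and hence

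$$\varepsilon\ge G_i\ge\frac c2\sum_y\beta_i(y)^2\ge\frac{c}{2(k+1)}\ge\frac c{4k}.$$

In all cases $k\ge\max\{1,\kappa/(4m)\}$. Summing over the examples completes the proof. ∎
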